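# Sharp replication thresholds for multiple kernel tests in factorial survival designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many subjects per cell are needed to test a main effect or an interaction from right-censored data. Suppose the effect is averaged over $J$ cells of $m$ subjects, each of whom remains at risk with probability at least $\rho$. Testing at the rate $n^{-1/2}$ has a sharp threshold at $m=\log J/(2\gamma(\rho))$, where $\gamma(\rho)=\log\{(1+\sqrt\rho)/(1-\sqrt\rho)\}$ for $\rho\ge1/4$. The threshold is the same for cumulative hazards and for survival functions, and the Nelson–Aalen and Kaplan–Meier estimators do not reach it. We construct a multiple kernel test that does. It controls the family-wise error asymptotically with no positivity assumption on the censoring, provided the curves being compared are bounded. If cumulative hazards are unrestricted, a second sharp threshold appears, exactly where cells begin to run out of subjects. We also give finite-sample minimax bounds for every contrast in every unbalanced design.

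## 1 Introduction

Factorial designs allow one study to answer several questions, but every additional factor multiplies the number of cells. With completely observed responses this does little harm. A main effect is an average of cell means, and a single observation per cell estimates it without bias at the rate $n^{-1/2}$. With survival data, small cells run out of subjects during follow-up, and the average then involves cells in which nobody is observed.

Nonparametric tests for factorial survival designs have been based on distribution functions (Akritas and Brunner, 1997), concordance effects (Dobler and Pauly, 2020) and cumulative hazards (Ditzhaus, Janssen and Pauly, 2020). Ditzhaus, Fernández and Rivera (2022), henceforth DFR, introduced a kernel log-rank test for complex hazard alternatives, together with a multiple contrast procedure. In all these works the number of cells is fixed and every cell grows. The statistic of DFR ignores all data recorded after a certain design matrix loses full rank, which for a main effect happens at the latest when two cells at the same level are empty. DFR observe the effect of this truncation in a lung cancer study and leave its repair open. Two questions arise: (1) **can a valid test use the data collected after cells have emptied**, and (2) **how many subjects per cell does a factorial survival design need?**

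Our first contribution is a finite-sample description of the minimax separation rate for an arbitrary contrast and arbitrary cell sizes (Theorem 1). The rate is the usual standard error plus a term caused by empty cells. If cell sizes are bounded, no test for a main effect is uniformly consistent, however large the study.

Our second and main contribution answers both questions with sharp constants (Theorem 2). For illustration, let at least a quarter of the subjects in each cell be expected to remain at risk. Up to subexponential factors, cells of size $m$ then support root-$n$ inference on an effect averaged over

- $(4/3)^m$ cells, if the null hypothesis allows arbitrarily large hazards;
- $(16/9)^m$ cells, if one averages Nelson–Aalen or Kaplan–Meier estimators;
- $9^m$ cells, with the optimal test, if cumulative hazards are bounded or survival functions are compared.

The first number is where the rank condition of DFR starts to fail. Their truncation therefore cannot be removed when hazards are unrestricted, whereas any bound on the cumulative hazards, even an unknown one, allows exponentially many more cells.

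Our third contribution is a multiple kernel test that works up to the optimal threshold (Theorem 3). Its statistic has the usual large-cell influence function, so the correction adds no first-order variance.

Several ideas come from earlier work. The bias of the Kaplan–Meier estimator and its jackknife were studied by Gill (1980), Stute (1994) and Stute and Wang (1994). Our partial fraction decomposition is a discrete Markov–Krein transform, as in Kerov (1993). Wu and Yang (2019) used Chebyshev polynomials to account for unseen categories, and our lower bound uses the duality between bias–variance programmes and mixtures developed by Polyanskiy and Wu (2019). For uncensored data with many small strata, Lee and Weidner (2021) obtain treatment effect bounds from polynomial weights without assuming overlap, Zeng et al. (2024) determine minimax rates up to logarithmic factors, and Beyhum et al. (2026) obtain exponentially small bias in panel models. To our knowledge, no replication threshold was previously known for factorial survival designs.

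### 1.1 Structure of the Paper

Section 2 describes the model, and Section 3 introduces the corrected estimators. Section 4 gives the separation rates and thresholds. Section 5 presents the multiple kernel test. All proofs are in Appendix A.

## 2 Framework and Notation

There are $k$ cells. Cell $j$ contains $m_j\ge1$ subjects, and $n=\sum_jm_j$. The survival times $Z_{j\ell}\sim F_j$ and censoring times $C_{j\ell}\sim G_j$ are positive, continuous and mutually independent. We observe $T_{j\ell}=\min\{Z_{j\ell},C_{j\ell}\}$ and the censoring indicator.

All curves are considered on a fixed interval $[0,\tau]$ with $F_j(\tau)<1$. We write $\|f\|_\infty$ for the supremum norm, maximised over coordinates if $f$ is a vector, and $|f|_{TV}$ for total variation. Put $S_j=1-F_j$, $\Lambda_j=-\log S_j$ and $y_j(t)=\mathbb P(T_{j\ell}\ge t)$. Let $N_{j\ell}$ count the observed event of a subject, let $N_j=\sum_\ell N_{j\ell}$, and let $Y_j$ be the number at risk. Then $M_j=N_j-\int Y_j\,d\Lambda_j$ is a martingale (Andersen et al., 1993). We set $1/Y_j=0$ when $Y_j=0$.

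We treat two scales together. On the *hazard scale*, $\theta_j=\Lambda_j$ and $\hat\theta_j$ is the Nelson–Aalen estimator. On the *survival scale*, $\theta_j=F_j$ and $\hat\theta_j=\hat F_j=1-\hat S_j$ is the Kaplan–Meier estimator, held constant after the last observation. Results hold on both scales unless stated otherwise.

Let $\mathcal P$ be the set of all configurations $(F_j,G_j)_{j\le k}$. For fixed $L<\infty$ and $\rho\in(0,1)$, define
$$
\mathcal P^L=\{\theta_j(\tau)\le L\text{ for all }j\},\qquad 
\mathcal P_\rho=\{y_j(\tau)\ge\rho\text{ for all }j\}\subset\mathcal P^{\log(1/\rho)}.
$$
The class $\mathcal P^L$ places no restriction on censoring. On the survival scale, $\mathcal P^1=\mathcal P$.

### 2.1 Factorial Designs with Many Cells

Let the factors under test have $I$ level combinations, and let the remaining factors have $J$. The cells then form blocks $A_1,\dots,A_I$ of size $J$. Put $\bar\theta_i=J^{-1}\sum_{j\in A_i}\theta_j$. Absence of a main effect or an interaction of the tested factors reads
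$$
H_0:\ \mathbf C\bar{\boldsymbol\theta}(t)=\mathbf 0\quad\text{for all }t\le\tau, \tag{1}
$$
where $\mathbf C\neq\mathbf 0$ has $I$ columns and $\mathbf C\mathbf 1=\mathbf 0$. Our asymptotic results concern the following regime.

**Condition 1.** The number $I$ and the contrast matrices are fixed. Every cell has $m$ subjects, $m\to\infty$, and $(\log J)/m\to\kappa\in(0,\infty)$.

## 3 Corrected Estimators

Consider one cell and drop its index. Give rank $x$ to the $x$-th largest observation, so that $x$ subjects are at risk when it occurs. Let $\mathcal R(t)$ be the set of ranks of the events observed by time $t$. Put $p_x(t)=0$ for $x\notin\mathcal R(t)$, and otherwise
$$
p_x(t)=\frac1x\quad\text{(hazard scale)},\qquad 
p_x(t)=\frac1x\prod_{l\in\mathcal R(t)\setminus\{x\}}\Big(1+\frac1{x-l}\Big)\quad\text{(survival scale)}.
$$
We shall see that $\hat\theta=\sum_xp_x$ on both scales.

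A *weight of order $m$* is a function $r:\{0,\dots,m\}\to\mathbb R$ with $r(0)=1$. It defines the corrected estimator
$$
\tilde\theta(t)=\sum_{x=1}^m\{1-r(x)\}\,p_x(t). \tag{2}
$$
On the hazard scale this is $\int_0^t\{1-r(Y)\}\,dN/Y$. The weight $r_\circ(x)=1\{x=0\}$ gives the classical estimator. Other weights use the events in nearly empty cells to compensate, on average, for the empty ones.

Write $b_{m,x}(y)=\binom mxy^x(1-y)^{m-x}$, and let $\mathbb E_y$ denote expectation for $X\sim\mathrm{Bin}(m,y)$. Define
$$
R(y)=\mathbb E_y\,r(X),\qquad B(r)=\max_{\rho\le y\le1}|R(y)|,\qquad V(r)^2=\max_{\rho\le y\le1}\mathbb E_y\,r(X)^2 .
$$

**Proposition 1.** *The processes $p_x$ are nonnegative and nondecreasing, and they sum to $\hat\theta$. For every survival and censoring distribution,*
$$
|\mathbb E\tilde\theta-\theta|_{TV}\le\theta(\tau)\max_{y(\tau)\le y\le1}|R(y)|. \tag{3}
$$
*If $y(\tau)\ge\rho$, then $\mathbb E|\tilde\theta-\hat\theta|_{TV}^2\lesssim V(r)^2$, with a constant depending only on $\rho$.*

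Choosing a weight is thus a finite-dimensional convex problem. Optimising over weights of order $m$, put
$$
\Delta_m(h)=\inf_r\{B(r)+hV(r)\},\qquad B_m^*=\min\{B(r):V(r)\le1\}.
$$
Also put
$$
\gamma_0=\log\frac1{1-\rho},\qquad \gamma_1=\log\frac{1+\sqrt\rho}{1-\sqrt\rho}.
$$

**Proposition 2.** *The limit $\gamma=\gamma(\rho)=\lim_m -m^{-1}\log B_m^*$ exists, and $B_m^*\ge e^{-\gamma m}$ for all $m$. Moreover:*

1. *$\gamma_0<\log\frac{1+\rho}{1-\rho}\le\gamma\le\gamma_1$, and $\Delta_m(h)\ge1/\cosh(m\gamma_1)$ for all $h\ge0$.*
2. *If $\rho\ge1/4$, then $\gamma=\gamma_1$ and $\Delta_m(h)\le1/\cosh(m\gamma_1)+h(2-2\sqrt\rho)^{m/2}$.*
3. *If $\rho\le1/3$, then $\gamma\le48\rho$. In particular, $\gamma<\gamma_1$ for small $\rho$.*

Part 3 shows that under heavy censoring, minimising the bias alone gives the wrong exponent. The weight behind part 2 is explicit. Let $z_1,\dots,z_m$ be the Chebyshev nodes of $[\rho,1]$, and let $e_x$ be the elementary symmetric polynomial of degree $x$. The weight is
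$$
r(x)=(-1)^x\binom mx^{-1}e_x\big(z_1^{-1}-1,\dots,z_m^{-1}-1\big). \tag{4}
$$

## 4 Separation Rates and Replication Thresholds

### 4.1 An arbitrary contrast

Let $c\in\mathbb R^k$ be nonzero with $\sum_jc_j=0$, and fix $\alpha\in(0,1/2)$. Within $\mathcal P_\rho$, consider testing $\sum_jc_j\theta_j=0$ against $\|\sum_jc_j\theta_j\|_\infty\ge\varepsilon$. Let $\varepsilon^*(c)$ be the infimum of those $\varepsilon$ for which some test keeps both error probabilities at most $\alpha$. Put
$$
\sigma(c)^2=\sum_j\frac{c_j^2}{m_j},\qquad 
D(c)=\max\Big\{\sum_j|c_j|\Delta_{m_j}(h_j):\ h_j\ge0,\ \sum_jh_j^2\le1\Big\}.
$$
Write $c/\mathbf m$ for the vector $(c_j/m_j)_j$.

**Theorem 1.** *For every design and every contrast,*
$$
\sigma(c)+D(c/\mathbf m)\ \lesssim\ \varepsilon^*(c)\ \lesssim\ \sigma(c)+D(c),
$$
*with constants depending only on $\rho$ and $\alpha$. If $\rho>1/4$, this becomes*
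$$
\sigma(c)+\sum_j\frac{|c_j|}{m_j}\Big(\frac{1-\sqrt\rho}{1+\sqrt\rho}\Big)^{m_j}\ \lesssim\ \varepsilon^*(c)\ \lesssim\ \sigma(c)+\sum_j|c_j|\Big(\frac{1-\sqrt\rho}{1+\sqrt\rho}\Big)^{m_j}.
$$

For a contrast involving a bounded number of cells, the rate is $\sigma(c)$. For a main effect, $\sum_j|c_j|$ does not decrease as cells are added. With bounded cell sizes, Proposition 2.1 then keeps $\varepsilon^*(c)$ away from zero.

### 4.2 Sharp thresholds

We now separate the class $\mathcal N$ on which a test must keep its level from the class on which it must have power. Define
$$
\operatorname{size}_{\mathcal N}(\phi)=\sup_{\mathcal N\cap H_0}\mathbb E\phi,\qquad 
\operatorname{power}_\varepsilon(\phi)=\inf\{\mathbb E_P\phi:\ P\in\mathcal P_\rho,\ \|\mathbf C\bar{\boldsymbol\theta}\|_\infty\ge\varepsilon\}.
$$
Hypothesis (1) is *root-$n$ testable on $\mathcal N$* if for every $\alpha>0$ there are a constant $H$ and tests $\phi_n$ such that
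$$
\limsup_n\operatorname{size}_{\mathcal N}(\phi_n)\le\alpha,\qquad \liminf_n\operatorname{power}_{H/\sqrt n}(\phi_n)\ge1-\alpha .
$$
It is *untestable on $\mathcal N$ at distance $\varepsilon_n$* if every sequence of tests satisfies $\operatorname{power}_{\varepsilon_n}(\phi_n)\le\operatorname{size}_{\mathcal N}(\phi_n)+o(1)$.

**Theorem 2.** *Assume Condition 1.*

1. *If $\kappa<2\gamma(\rho)$, then (1) is root-$n$ testable on $\mathcal P^L$ for every $L$, by tests that do not depend on $L$.*
2. *If $\kappa>2\gamma(\rho)$, then for some $\delta>0$, (1) is untestable at distance $n^{-1/2+\delta}$, even on $\mathcal P_\rho$.*
3. *On the hazard scale, (1) is root-$n$ testable on $\mathcal P$ if $\kappa<\gamma_0$. If $\kappa>\gamma_0$, it is untestable on $\mathcal P$ at some fixed positive distance.*

The expected number of empty cells in a block can be as large as $Je^{-\gamma_0m}$. The threshold in part 3 is therefore the one at which the rank condition of DFR can fail. The classical estimators stop strictly between the two thresholds.

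**Proposition 3.** *Assume Condition 1, and let $\hat{\bar{\boldsymbol\theta}}$ be the vector of block averages of the $\hat\theta_j$. If $\kappa<2\gamma_0$, then $\mathbb E\|\hat{\bar{\boldsymbol\theta}}-\bar{\boldsymbol\theta}\|_\infty=O(n^{-1/2})$ uniformly on $\mathcal P_\rho$. If $\kappa>2\gamma_0$, then $\sqrt n\,\|\mathbf C\hat{\bar{\boldsymbol\theta}}\|_\infty\to\infty$ in probability along some null sequence in $\mathcal P_\rho$.*

## 5 A Multiple Kernel Test

Assume Condition 1 and fix $\rho$ with $\kappa<2\gamma(\rho)$. In this section $\rho$ is a tuning parameter. The asymptotic level does not depend on whether the true law belongs to $\mathcal P_\rho$.

### 5.1 Weights and screening

For weights $r',r''$ of orders $m',m''$, define a weight of order $m'+m''$ by
$$
(r'\star r'')(x)=\mathbb E\,[\,r'(X')r''(X'')\mid X'+X''=x\,].
$$
Here $X'\sim\mathrm{Bin}(m',y)$ and $X''\sim\mathrm{Bin}(m'',y)$ are independent. The result does not depend on $y\in(0,1)$.

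Choose $\lambda$ with $\kappa/(2\gamma)<\lambda<\min\{1,\kappa/\gamma\}$, and put $d=\lfloor\lambda m/2\rfloor$. Let $r_d$ attain $B_d^*$; for $\rho\ge1/4$ one may instead use (4) of order $d$. Let $r'=r_d\star r_\circ$ have order $\lfloor m/2\rfloor$, and set $r=r'\star r'$. If $m$ is odd, also take the $\star$-product with the constant weight of order one. We use this $r$ in every cell.

Put
$$
\bar r(x)=\frac1{m-x+1}\sum_{l=x}^mr(l),\qquad g(x)=\max_{l\ge x}r(l)^2+1\{x\le m\rho/2\},
$$
and define the screening event
$$
\mathcal E=\Big\{\sum_{j=1}^kg(Y_j(\tau))\le\frac{k}{m^6},\quad \sum_{j=1}^k\bar r(Y_j(\tau))\le\frac{\sqrt k}{m^3}\Big\}.
$$
The first sum monitors the variance of the correction. Up to a factor $Lm^2$, the second estimates without bias an upper bound on the total bias, and this bound holds under any censoring.

### 5.2 Wild bootstrap and multiple contrasts

Let $K$ be a continuous positive definite kernel on $[0,\tau]^2$ with $K(t,t)\le1$. Let $\mathcal H$ be its reproducing kernel Hilbert space, and write $\varphi(t)=K(t,\cdot)$ and $\|f\|_K=\|\int\varphi\,df\|_{\mathcal H}$. For vectors, squared norms are summed over coordinates.

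On the hazard scale put $\psi_j=\hat\psi_j=\varphi$. On the survival scale put
$$
\psi_j(t)=\varphi(t)S_j(t)-\int_{(t,\tau]}\varphi\,dF_j,
$$
and obtain $\hat\psi_j$ by substituting the Kaplan–Meier estimator. With independent standard normal multipliers $W_{j\ell}$, define
$$
\Psi_i=\frac{\sqrt n}J\sum_{j\in A_i}\int\varphi\,d\tilde\theta_j,\qquad 
\Psi_i^*=\frac{\sqrt n}J\sum_{j\in A_i}\sum_{\ell=1}^mW_{j\ell}\int\frac{\hat\psi_j}{Y_j}\,dN_{j\ell}.
$$
For local hypotheses $H_{0l}:\mathbf C_l\bar{\boldsymbol\theta}=\mathbf 0$, $l=1,\dots,b$, we use $\Upsilon_l=\|\mathbf C_l\boldsymbol\Psi\|^2$ and $\Upsilon_l^*=\|\mathbf C_l\boldsymbol\Psi^*\|^2$. Critical values are balanced as in DFR.

**Algorithm 1: The corrected multiple contrast test.**

1. If $\mathcal E$ fails, reject nothing.
2. Let $q_l(\beta)$ be the $(1-\beta)$-quantile of $\Upsilon_l^*$ given the data.
3. Find $\hat\beta=\sup\{\beta:\mathbb P(\Upsilon^*_l>q_l(\beta)\text{ for some }l\mid\text{data})\le\alpha\}$.
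4. Reject $H_{0l}$ if $\Upsilon_l>q_l(\hat\beta)$.

**Theorem 3.** *Assume Condition 1 with $\kappa<2\gamma(\rho)$. Consider any sequence of laws in $\mathcal P^L$ with $\liminf_n\mathbb E\|\Psi_i^*\|^2>0$ for all $i$.*

1. *The probability of rejecting some true local hypothesis has limit superior at most $\alpha$.*
2. *If the laws belong to $\mathcal P_\rho$, then $\mathbb P(\mathcal E)\to1$ and*
$$
\Psi_i-\sqrt n\int\varphi\,d\bar\theta_i=\frac{\sqrt n}{Jm}\sum_{j\in A_i}\int\frac{\psi_j}{y_j}\,dM_j+o_P(1). \tag{5}
$$
*In this case the rejection probability tends to $\alpha$ under the global null, and every $H_{0l}$ with $\sqrt n\,\|\mathbf C_l\bar{\boldsymbol\theta}\|_K\to\infty$ is rejected with probability tending to one.*

On the hazard scale with $K(t,t)=1$, the variance condition holds whenever a nonvanishing fraction of each block is expected to have an observed event. The right side of (5) is the usual linearisation of the Nelson–Aalen or Kaplan–Meier estimator.

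## 6 Conclusion

The replication needed for root-$n$ testing is logarithmic in the number of cells over which an effect is averaged. We have identified the constant, shown that the classical estimators miss it, and given a multiple kernel test that attains it. We have also shown that on the hazard scale, inference beyond the rank condition of DFR requires some restriction on the null model.

Some questions remain. The bounds in Theorem 1 differ by the factors $m_j$, which do not affect the thresholds. For $\rho<1/4$ we characterise $\gamma(\rho)$ through convex programmes but have no closed form. The boundary values of $\kappa$ and a growing number of blocks are not covered. The screening cut-offs were chosen for the proofs, and we have not studied their small-sample behaviour.

## A Deferred Proofs

Constants in $\lesssim$ may depend on $\rho$ and, where they occur, on $\alpha$, $I$ and the contrast matrices.

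### A.1 Preliminary Results

**Lemma 1.** *Let $f_j$ be independent right-continuous processes of bounded variation with $f_j(0)=0$. For $\|\cdot\|=\|\cdot\|_\infty$ or $\|\cdot\|_K$,*
$$
\mathbb E\Big\|\sum_j(f_j-\mathbb Ef_j)\Big\|\le8\Big(\sum_j\mathbb E|f_j|_{TV}^2\Big)^{1/2}.
$$

*Proof.* For the kernel norm, use orthogonality and $\|f\|_K\le|f|_{TV}$.

For the supremum norm, the Jordan decomposition reduces the claim to nondecreasing $f_j$, with constant 4. Symmetrisation with random signs $\epsilon_j$ costs a factor 2. Given the processes, write $f_j(t)=f_j(\tau)\mathbb P(U_j\le t)$ with independent $U_j$. By Jensen's inequality it suffices to bound
$$
\mathbb E\sup_t\Big|\sum_j\epsilon_jf_j(\tau)1\{U_j\le t\}\Big|.
$$
Given the $U_j$, this is a maximum of partial sums. Doob's inequality bounds its conditional mean by $2(\sum_jf_j(\tau)^2)^{1/2}$. ∎

We use the identity $\hat\Lambda-\Lambda=\int dM/Y-\int1\{Y=0\}\,d\Lambda$ and Duhamel's formula (Gill, 1980):
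$$
\hat F(t)-F(t)=S(t)\int_0^t\frac{\hat S(s-)}{S(s)}\,d(\hat\Lambda-\Lambda)(s). \tag{6}
$$

**Lemma 2.** *For any cells with $y_j(\tau)\ge\rho$ and any real numbers $c_j$,*
$$
\mathbb E\Big\|\sum_jc_j(\hat\theta_j-\mathbb E\hat\theta_j)\Big\|_\infty\lesssim\sigma(c). \tag{7}
$$
*Uniformly over such cells of size $m$,*
$$
\mathbb E\Big\|\int\varphi\,d(\hat\theta-\theta)-\frac1m\int\frac\psi y\,dM\Big\|^2\lesssim\frac1{m^2},\qquad 
\mathbb E\int\Big\|\frac{\hat\psi}Y-\frac\psi{my}\Big\|^2dN=o\Big(\frac1m\Big). \tag{8}
$$

*Proof.* Put $\omega=\|\hat S-S\|_\infty+\|m/Y-1/y\|_\infty$. We first show that $\mathbb E\omega^2\lesssim1/m$. For the first term, use (6), Doob's inequality, $\mathbb E[1/Y(t)]\le2/(m\rho)$ and $\mathbb P(Y(\tau)=0)\le(1-\rho)^m$. The second term is at most $2\rho^{-2}\|Y/m-y\|_\infty$ when $Y(\tau)\ge m\rho/2$, and the Dvoretzky–Kiefer–Wolfowitz inequality applies. On the complementary event, of probability at most $e^{-m\rho/8}$, it is at most $m+1/\rho$.

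Let $(\pi,\hat\pi)=(1,1)$ on the hazard scale and $(S,\hat S(\cdot-))$ on the survival scale. Since $d\hat\theta=\hat\pi\,dN/Y$,
$$
\hat\theta=\frac1m\sum_\ell\int_0^\cdot\frac\pi y\,dN_\ell+f,\qquad |f|_{TV}\lesssim\omega .
$$
Apply Lemma 1 across subjects to the first term and across cells to the second. This gives (7).

By (6) and Fubini's theorem, on either scale,
$$
\int\varphi\,d(\hat\theta-\theta)=\int\psi\,\frac{\hat\pi}\pi\,d(\hat\Lambda-\Lambda).
$$
The first difference in (8) therefore has two parts. One is an integral against $M$ whose predictable integrand has norm $\lesssim\omega/m$. The other has norm $\lesssim1\{Y(\tau)=0\}$. The martingale isometry gives the first bound.

On the survival scale, uniform approximation of $\varphi$ by step functions shows that for every $\epsilon>0$,
$$
\sup_t\|\hat\psi(t)-\psi(t)\|\le\epsilon+C_\epsilon\omega ,
$$
where $C_\epsilon$ depends only on $\epsilon$ and $K$. On the hazard scale $\hat\psi=\psi$. Since $\|\hat\psi\|\le2$ and $N(\tau)\le m$, the second bound follows. ∎

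### A.2 Proofs of Section 3

**Proof of Proposition 1.** Each factor $1+1/(x-l)$ is nonnegative because $x-l$ is a nonzero integer. Ranks entering $\mathcal R(t)$ after $x$ are smaller than $x$, so they contribute factors greater than one. Thus $p_x$ is nonnegative and nondecreasing. It vanishes if $x<Y(\tau)$.

On the survival scale, partial fractions give
$$
P(z):=\prod_{x\in\mathcal R(t)}\Big(1-\frac1{x+z}\Big)=1-\sum_x\frac{x\,p_x(t)}{x+z}.
$$
Setting $z=0$ shows that $\sum_xp_x=\hat F$. On the hazard scale the corresponding identity is the definition of $\hat\Lambda$.

*Step 1: deleting a subject.* Let a superscript $(a)$ indicate that the subject of rank $a$ has been deleted. We claim that
$$
\sum_{a=1}^mp_x^{(a)}=(m-x)p_x+(x+1)p_{x+1},\qquad1\le x\le m-1. \tag{9}
$$
After deletion, rank $x$ is occupied by the former rank $x$ if $a>x$, and by the former rank $x+1$ if $a\le x$. This proves (9) on the hazard scale.

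On the survival scale, put
$$
Q_a=\prod_{x\in\mathcal R(t),\,x\le a}\Big(1-\frac1{x+z}\Big)\prod_{x\in\mathcal R(t),\,x>a}\Big(1-\frac1{x+z-1}\Big).
$$
If $a\notin\mathcal R(t)$, then $Q_a=Q_{a-1}=P^{(a)}$. If $a\in\mathcal R(t)$, then
$$
(a+z)Q_a=(a+z-1)P^{(a)},\qquad (a+z-1)Q_{a-1}=(a+z-2)P^{(a)}.
$$
In both cases $P^{(a)}=(a+z)Q_a-(a+z-1)Q_{a-1}$. Summing over $a$ gives
$$
\sum_aP^{(a)}(z)=(m+z)P(z)-zP(z-1).
$$
Comparing residues at $z=-x$ yields (9).

*Step 2: the sign of the bias.* Fix $s<t\le\tau$. For sample size $m$, put
$$
v_{m,x}=\mathbb E\{p_x(t)-p_x(s)\}\quad(x\ge1),\qquad v_{m,0}=\theta(t)-\theta(s)-\sum_{x\ge1}v_{m,x}.
$$
We claim that
$$
0\le v_{m,0}\le\Lambda(\tau)(1-y(\tau))^m. \tag{10}
$$
On the hazard scale this follows from $\mathbb E\,d\hat\Lambda=\mathbb P(Y>0)\,d\Lambda$. On the survival scale, (6) shows that $\hat S/S$, stopped at the largest observation, is a martingale of mean one. Hence
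$$
0\le S(u)-\mathbb E[\hat S(u-)1\{Y(u)>0\}]\le\mathbb P(Y(u)=0).
$$
Integrating against $d\Lambda(u)$ over $(s,t]$ proves (10).

*Step 3: a binomial mixture.* Taking expectations in (9) gives
$$
v_{m-1,x}=\frac{m-x}m\,v_{m,x}+\frac{x+1}m\,v_{m,x+1}
$$
for $x\ge1$. The same identity holds for $x=0$ because all rows have the same sum. The nonnegative array $w_{m,x}=v_{m,x}/\binom mx$ therefore satisfies $w_{m-1,x}=w_{m,x}+w_{m,x+1}$. By Hausdorff's moment theorem (Feller, 1971, Section VII.3), every such array has the form $\int y^x(1-y)^{m-x}\nu(dy)$ for a finite measure $\nu$ on $[0,1]$. Thus
$$
v_{m,x}=\int b_{m,x}\,d\nu,\qquad\nu([0,1])=\theta(t)-\theta(s). \tag{11}
$$
For $y'<y(\tau)$, (10) and Hoeffding's inequality give
$$
\int\mathbb P_y(X\le my')\,\nu(dy)\le v_{m,0}+m\,\mathbb P(Y(\tau)\le my')\longrightarrow0 .
$$
By Fatou's lemma, $\nu$ is supported on $[y(\tau),1]$.

*Step 4: the bounds.* Since $r(0)=1$, (11) shows that the increment of $\mathbb E\tilde\theta-\theta$ over $(s,t]$ equals $-\int R\,d\nu$. Summing over partitions proves (3).

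Next, $|\tilde\theta-\hat\theta|_{TV}\le\Gamma:=\sum_x|r(x)|p_x(\tau)$. On the survival scale, $\Gamma^2\le\sum_xr(x)^2p_x(\tau)$, whose mean is at most $V(r)^2$ by (11). On the hazard scale, $\Gamma=\int|r(Y)|\,dN/Y$. Splitting this into a martingale and its compensator gives
$$
\mathbb E\Gamma^2\le2\{\Lambda(\tau)+\Lambda(\tau)^2\}V(r)^2 .
$$
Since $\Lambda(\tau)\le\log(1/\rho)$, the proof is complete. ∎

**Proof of Proposition 2.** Under $\star$ the polynomials $R$ multiply. The quantities $B$, $V$ and $\max|r|$ are submultiplicative, the last two by Jensen's inequality. Hence $B^*_{m+m'}\le B_m^*B_{m'}^*$. Fekete's lemma gives the limit and the inequality $B_m^*\ge e^{-\gamma m}$.

*Part 1.* Let $T_m$ be the Chebyshev polynomial, and note that $\cosh\gamma_1=(1+\rho)/(1-\rho)$. Among polynomials of degree at most $m$ with value one at zero, the smallest supremum norm on $[\rho,1]$ is $1/\cosh(m\gamma_1)$. It is attained by
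$$
\frac{T_m\big((1+\rho-2y)/(1-\rho)\big)}{\cosh(m\gamma_1)}=\prod_{i=1}^m\Big(1-\frac y{z_i}\Big). \tag{12}
$$
Since $R(0)=1$, this proves $\gamma\le\gamma_1$ and the bound on $\Delta_m$. The weight $r(x)=(-\frac{1-\rho}{1+\rho})^x$ has $V\le1$ and $R(y)=(1-\frac{2y}{1+\rho})^m$, which proves the lower bound on $\gamma$.

*Part 2.* For the weight (4), $R(y)=\prod_i\{1-y-(z_i^{-1}-1)y\}$, which equals (12). Differentiating at zero gives
$$
\frac1m\sum_iz_i^{-1}=\frac{\tanh(m\gamma_1)}{\sqrt\rho}\le\frac1{\sqrt\rho}.
$$
Maclaurin's inequality now yields $|r(x)|\le(\rho^{-1/2}-1)^x$. For $\rho\ge1/4$ the base is at most one. Consequently
$$
V(r)^2\le\{1-\rho+(1-\sqrt\rho)^2\}^m=(2-2\sqrt\rho)^m\le1 ,
$$
and both claims follow.

*Part 3.* If $V(r)\le1$, the Cauchy–Schwarz inequality gives, for complex $z$,
$$
|R(z)|^2\le\Big(\frac{|z|^2}\rho+\frac{|1-z|^2}{1-\rho}\Big)^m=\Big(1+\frac{|z-\rho|^2}{\rho(1-\rho)}\Big)^m .
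$$
Put $f(\zeta)=R(2\rho+\rho(\zeta+\zeta^{-1})/2)$. Then $|f|\le B(r)$ on the unit circle, and $f(-2-\sqrt3)=1$. On $|\zeta|=(2+\sqrt3)^2$ the argument of $R$ is within $8\rho$ of $\rho$, so $|f|\le e^{48\rho m}$. Hadamard's three-circles theorem gives $1\le B(r)e^{48\rho m}$. ∎

### A.3 Proofs of Section 4

Put $w(t)=(2t/\tau-1)_+$. A cell has *type $(y,u)$* if $\theta=uw$ and each subject is censored uniformly on $[0,\tau/2]$ with probability $1-y$, and after $\tau$ otherwise. Survival and censoring times beyond $\tau$ are distributed as $\tau$ plus a standard exponential variable.

For $u\le1$, the probability of being at risk at $\tau$ is at least $y(1-u)$. For $0<u\le1/2$, the Fisher information of one subject about $u$ is at most $2/u$ on either scale. Thus the squared Hellinger distance $\int(\sqrt p-\sqrt{p'})^2$ between cells of size $m$ and types $(y,u)$ and $(y,u')$ is at most
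$$
\frac{m(u-u')^2}{2\min\{u,u'\}},\qquad 0<u,u'\le\tfrac12. \tag{13}
$$
Squared Hellinger distance is subadditive over independent cells, and its square root bounds total variation distance.

We need two intermediate results. Put $\eta=(1-\rho)/4$.

**Lemma 3.** *Let $A$ be a nonempty set of cells. For $j\in A$ let $c_j>0$ and $h_j\ge0$, with $\sum_jh_j^2\le1$, and let $0<a\le1/4$. There are numbers $\bar u$ and*
$$
\varepsilon\ge\eta a^2\sum_{j\in A}\frac{c_j}{m_j}\big\{e^{-1}\Delta_{m_j}(h_j)-h_j\big\}
$$
*with the following property. Let $\mathcal Q(z)$ consist of the laws in $\mathcal P_\rho$ with $\theta_j=\bar uw$ outside $A$ and $\sum_{j\in A}c_j(\theta_j-\bar uw)=zw$. Then every test satisfies*
$$
\inf_{\mathcal Q(\varepsilon)}\mathbb E\phi\le\sup_{\mathcal Q(0)}\mathbb E\phi+10a .
$$

Call a cell *regular* if $y_j(\tau)\ge\rho/4$.

**Lemma 4.** *In the setting of Section 5.1, $\mathbb P(\mathcal E)\to1$ uniformly on $\mathcal P_\rho$. Along any sequence in $\mathcal P^L$ with $\liminf\mathbb P(\mathcal E)>0$, only $O(k/m^6)$ cells are irregular, and in both norms of Lemma 1,*
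$$
\mathbb E\Big\|\frac1J\sum_{j\in A_i}(\tilde\theta_j-\theta_j)-\frac1J\sum_{j\in A_i\ \mathrm{regular}}(\hat\theta_j-\mathbb E\hat\theta_j)\Big\|=o(n^{-1/2}).
$$

**Proof of Theorem 1.** *Upper bound.* The function $\sum_j|c_j|\{B(r_j)+h_jV(r_j)\}$ is convex in the weights and affine in $h$, which ranges over a compact convex set. By the minimax theorem there are weights with
$$
\sum_j|c_j|B(r_j)+\Big(\sum_jc_j^2V(r_j)^2\Big)^{1/2}\le2D(c).
$$
Decompose $\tilde\theta_j-\theta_j$ into its mean, the centred classical estimator and the centred correction. Proposition 1, (7) and Lemma 1 give
$$
\mathbb E\Big\|\sum_jc_j(\tilde\theta_j-\theta_j)\Big\|_\infty\le C_\rho\{\sigma(c)+D(c)\}=:\varepsilon_0 .
$$
Reject when $\|\sum_jc_j\tilde\theta_j\|_\infty>\varepsilon_0/\alpha$. Markov's inequality shows that $\varepsilon^*(c)\le2\varepsilon_0/\alpha$.

*Lower bound.* Take $a=(1-2\alpha)/20$. Compare the null configuration in which all cells have type $(1,\eta)$ with the configuration of types
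$$
\Big(1,\ \eta\Big\{1+\frac{a\,c_j}{m_j\sigma(c)}\Big\}\Big).
$$
Both lie in $\mathcal P_\rho$. By (13) their total variation distance is at most $a$. The second has separation $\eta a\sigma(c)$, so $\varepsilon^*(c)\ge\eta a\sigma(c)$.

Next choose $h$ attaining $D(c/\mathbf m)$. After possibly changing the sign of $c$, the set $A=\{j:c_j>0\}$ contributes at least half of that sum. Since $\sum_jc_j=0$, laws in $\mathcal Q(z)$ have $\sum_jc_j\theta_j=zw$. Also $\sum_j|c_j|h_j/m_j\le\sigma(c)$. Lemma 3 gives
$$
\varepsilon^*(c)\ge\eta a^2\Big\{\frac{D(c/\mathbf m)}{2e}-\sigma(c)\Big\}.
$$
The two inequalities together prove the lower bound.

For $\rho>1/4$, apply Proposition 2 and note that $\sum_j|c_j|h_j(2-2\sqrt\rho)^{m_j/2}\lesssim\sigma(c)$. ∎

In the next two proofs, number the blocks so that the first column of $\mathbf C$ is nonzero.

**Proof of Proposition 3.** Applied to $r_\circ$, (3) bounds the bias by $\log(1/\rho)e^{-\gamma_0m}$. This is $o(n^{-1/2})$ if $\kappa<2\gamma_0$, and (7) proves the first claim.

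If $\kappa>2\gamma_0$, choose $\rho'>\rho$ so close to $\rho$ that $\sqrt n(1-\rho')^m\to\infty$ and $u:=1-\rho/\rho'<1-\rho'$. Give the cells of $A_1$ type $(\rho',u)$ and all other cells type $(1,u)$. This is a null law in $\mathcal P_\rho$.

In $A_1$, condition on the number of subjects who escape early censoring. The conditional mean of $\hat\theta_j(\tau)$ is at most $u$ by (10), and is zero if nobody escapes. The bias at $\tau$ is therefore at most $-u(1-\rho')^m$. In the other blocks its absolute value is at most $u^{m+1}$ by (3). The first bias dominates both the second and the fluctuations bounded in (7). ∎

**Proof of Theorem 2.** *Part 1.* Let $\tilde{\bar{\boldsymbol\theta}}$ be the vector of corrected block averages. Along any sequence in $\mathcal P^L$ with $\liminf\mathbb P(\mathcal E)>0$, Lemma 4 and (7), applied with $\rho/4$, give
$$
\limsup_n\sqrt n\,\mathbb E\|\mathbf C(\tilde{\bar{\boldsymbol\theta}}-\bar{\boldsymbol\theta})\|_\infty\le C_0,
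$$
where $C_0$ depends only on $\rho$, $I$ and $\mathbf C$. Reject if $\mathcal E$ holds and $\sqrt n\|\mathbf C\tilde{\bar{\boldsymbol\theta}}\|_\infty>C_0/\alpha$.

Every null sequence has a subsequence along which $\mathbb P(\mathcal E)$ either tends to zero or stays bounded away from zero. In both cases the rejection probability has limit superior at most $\alpha$, in the second by Markov's inequality. This proves the size bound. On $\mathcal P_\rho$ we have $\mathbb P(\mathcal E)\to1$, and Markov's inequality gives the power bound with $H=2C_0/\alpha$.

*Part 2.* Choose $\delta'>0$ with $\kappa(1/2-\delta'-2\delta'\gamma/\gamma_0)>\gamma$. We claim that eventually
$$
\Delta_m(J^{-1/2})\ge J^{\delta'-1/2}.
$$
Otherwise some weight has $B(r)\le J^{\delta'-1/2}$ and $V(r)\le J^{\delta'}$. The weight $r_\circ$ of order $m'=\lceil2\delta'\log J/\gamma_0\rceil$ has $B(r_\circ)\le1$ and $V(r_\circ)=e^{-\gamma_0m'/2}$. Thus $V(r\star r_\circ)\le1$, and Proposition 2 gives
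$$
e^{-\gamma(m+m')}\le J^{\delta'-1/2}.
$$
For large $m$ this contradicts the choice of $\delta'$.

Apply Lemma 3 with $A=A_1$, $c_j=1/J$, $h_j=J^{-1/2}$ and $a=1/\log J$. In $\mathcal Q(0)$ all block averages agree. In $\mathcal Q(\varepsilon)$ the first exceeds the others by $\varepsilon w$, where
$$
\varepsilon\gtrsim\frac{J^{\delta'-1/2}}{m\log^2J}.
$$
Since $n=J^{1+o(1)}$, the claim holds with $\delta=\delta'/2$.

*Part 3.* Suppose $\kappa<\gamma_0$. Each of the $q$ rows of $\mathbf C$ induces a contrast $c$ of the cells with $\max_jc_j^2=O(J^{-2})=o(1/n)$. Put
$$
U(t)=\sum_jc_j\int_0^t1\{\min\nolimits_lY_l>0\}\,\frac{dN_j}{Y_j}.
$$
Under every null law its compensator vanishes, so $U$ is a martingale. Stop it when its quadratic variation first exceeds $v$. Doob's maximal inequality gives
$$
\mathbb P\big(\|U\|_\infty>x,\ [U]_\tau\le v\big)\le\frac{v+\max_jc_j^2}{x^2}.
$$
Take $v=H'/n$ and $x^2=2qv/\alpha$, and reject if this event occurs for some row. The size on $\mathcal P$ is eventually at most $\alpha$.

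On $\mathcal P_\rho$ we have $\mathbb E[U]_\tau\lesssim1/n$. Moreover, $U=\sum_jc_j\hat\Lambda_j$ except with probability at most $ke^{-\gamma_0m}\to0$. Choosing first $H'$ and then $H$ large, Proposition 3 gives the required power.

Now suppose $\kappa>\gamma_0$. Choose $\rho'>\rho$ with $J(1-\rho')^m\to\infty$, and put $u=1-\rho/\rho'$. As the alternative, give $A_1$ type $(\rho',u)$ and all other cells type $(\rho',0)$. This law lies in $\mathcal P_\rho$, and its separation is a positive constant.

In each block other than $A_1$, pick one cell uniformly at random and change its type to $(0,Ju)$. All block averages now equal $uw$, so this is a mixture of null laws. Its likelihood ratio in a modified block is the number of cells empty at $\tau/2$, divided by $J(1-\rho')^m$. Under the alternative this ratio has mean one and variance tending to zero. Hence the total variation distance tends to zero. ∎

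It remains to prove the two lemmas.

**Proof of Lemma 3.** *Step 1: raising $\rho$.* Fix a cell, drop its index, and put $\rho'=\rho(m+1)/(m+\rho)$. Let $\Delta'$ denote $\Delta_m(h)$ computed with $\rho'$ in place of $\rho$. The odds of $\rho'$ are $1+1/m$ times those of $\rho$.

Given a weight $r'$, put $r(x)=(1+1/m)^xr'(x)$. If $y'$ has $1+1/m$ times the odds of $y$, then
$$
\mathbb E_yr=(1+y/m)^m\,\mathbb E_{y'}r',\qquad \mathbb E_yr^2\le e^2\,\mathbb E_{y'}r'^2 .
$$
Therefore $\Delta'\ge\Delta_m(h)/e$.

*Step 2: duality.* In this step $B$ and $V$ refer to $[\rho',1]$. By homogeneity, $\Delta'|r(0)|\le B(r)+hV(r)$ for all $r\in\mathbb R^{m+1}$. The Hahn–Banach theorem splits the functional $r\mapsto\Delta'r(0)$ into two linear functionals, bounded by $B$ and $hV$ respectively. By the Riesz representation theorem,
$$
\Delta'r(0)=\int R\,d\varsigma-\sum_xf_x\,r(x),
$$
where $\varsigma$ is a signed measure on $[\rho',1]$ with $\|\varsigma\|\le1$, and $|\sum_xf_xr(x)|\le hV(r)$. Consequently
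$$
\int b_{m,x}\,d\varsigma=f_x\quad(x\ge1),\qquad \varsigma([\rho',1])\ge\Delta'-h. \tag{14}
$$

For a probability measure $\mu$ on $[\rho',1]$, write $\mu_x=\int b_{m,x}\,d\mu$. We have $2\sum_xf_xr(x)-V(r)^2\le h^2$ and $V(r)^2=\max_\mu\sum_x\mu_xr(x)^2$. The minimax theorem therefore supplies a single $\mu$ such that
$$
\sum_x\frac{f_x^2}{\mu_x}=\sup_r\Big\{2\sum_xf_xr(x)-\sum_x\mu_xr(x)^2\Big\}\le h^2, \tag{15}
$$
with $0/0=0$.

*Step 3: two close mixtures.* Put $\mu'=|\varsigma|/2+(1-\|\varsigma\|/2)\mu$. This is a probability measure with $\mu'\ge|\varsigma|/2$ and $\mu'\ge\mu/2$. For $\iota\in\{0,1\}$, draw $(y,\xi)\in[\rho',1]\times\{-1,1\}$ from
$$
\tfrac12(\mu'+\iota a\xi\varsigma)(dy).
$$
Do this independently for every $j\in A$, and give cell $j$ type $(y_j,u_j^\circ)$ with $u_j^\circ=\eta(1+a\xi_j)/m_j$. Put $v_j=c_j/m_j$. Outside $A$ use type $(1,\bar u)$, where $\bar u=\eta\sum_Av_j/\sum_Ac_j$. Let $\mathbb Q_\iota$ be the resulting law of the data.

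Let $X$ be the number of subjects in a cell who escape early censoring. The data of that cell can be generated from $(X,\xi1\{X\ge1\})$ and independent noise. By (14) and (15), the $\chi^2$-divergence between the two laws of this pair is
$$
a^2\sum_{x\ge1}\frac{f_x^2}{\mu'_x}\le2a^2h^2 .
$$
Hence the total variation distance between $\mathbb Q_0$ and $\mathbb Q_1$ is at most $\frac12(e^{2a^2}-1)^{1/2}\le a$.

*Step 4: making the hypotheses exact.* Write $\mathbb E^\iota$ for expectation under prior $\iota$. Put
$$
\zeta=\frac1{\|v\|_2}\sum_{j\in A}v_j(\xi_j-\mathbb E^\iota\xi_j),\qquad 
u_j=u_j^\circ-\frac{\eta a}{m_j}\,\frac{v_j}{\|v\|_2}\,\zeta .
$$
Since $\mathbb E^\iota\zeta^2\le1$, the event $|\zeta|\le1/(4a)$ has probability at least $1-16a^2$. On this event,
$$
\frac\eta{2m_j}\le u_j\le\frac{3\eta}{2m_j}\le\frac{1-\rho}{m_j+1},
$$
so $y_j(1-u_j)\ge\rho$. Furthermore, $\mathbb E^0\xi_j=0$, and
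$$
\sum_{j\in A}c_j(u_j-\bar u)=\iota\varepsilon,\qquad \varepsilon:=\eta a\sum_{j\in A}v_j\,\mathbb E^1\xi_j .
$$
Thus the types $(y_j,u_j)$ define a law in $\mathcal Q(\iota\varepsilon)$. Since $\mathbb E^1\xi_j$ is $a$ times the total mass of $\varsigma_j$, Step 1 and (14) give the stated bound on $\varepsilon$.

On the same event, (13) shows that replacing the $u_j^\circ$ by the $u_j$ changes the law of the data by at most $\eta a^2\zeta^2$ in squared Hellinger distance. The mean change in total variation is therefore at most $a/2$. Combining these estimates,
$$
\inf_{\mathcal Q(\varepsilon)}\mathbb E\phi-\sup_{\mathcal Q(0)}\mathbb E\phi\le a+2\Big(\frac a2+16a^2\Big)\le10a. \qquad\blacksquare
$$

**Proof of Lemma 4.** *Step 1: the weights.* For any weight of any order $m$,
$$
r(x)^2\,\mathbb P_\rho(X\le x)\le(m+1)V(r)^2. \tag{16}
$$
For $x\ge m\rho$, this follows from $b_{m,x}(x/m)\ge1/(m+1)$. For $x<m\rho$, it follows because $b_{m,l}(\rho)$ is increasing in $l\le x$.

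In particular $\max r_d^2\le(d+1)e^{\gamma_0d}$. By submultiplicativity, the weight of Section 5.1 satisfies
$$
B(r)\le e^{-(\lambda\gamma+o(1))m},\qquad V(r)\le e^{-((1-\lambda)\gamma_0/2+o(1))m},\qquad \max|r|\le e^{(\lambda\gamma_0/2+o(1))m}.
$$
We have $\lambda\gamma>\kappa/2$, $\lambda<1$ and $\lambda\gamma_0<\kappa$. Hence $\sqrt k\,B(r)$, $V(r)$ and $(\max g)/k$ are exponentially small in $m$.

*Step 2: an estimable bias bound.* Let $X\sim\mathrm{Bin}(m,y_0)$, and given $X$ let $X'$ be uniform on $\{X,\dots,m\}$. Then $X'$ is mixed binomial with success probability uniform on $[y_0,1]$. Therefore $\mathbb E_{y_0}\bar r(X)$ is the mean of $R$ over $[y_0,1]$.

By construction, $R$ is the square of a polynomial of degree at most $m/2$. Expanding that polynomial in Legendre polynomials and applying Cauchy–Schwarz shows that, on any interval, the maximum of $R$ is at most $(m/2+1)^2$ times its mean. For $m\ge2$, (3) now gives, under arbitrary censoring,
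$$
|\mathbb E\tilde\theta_j-\theta_j|_{TV}\le Lm^2\,\mathbb E\,\bar r(Y_j(\tau)). \tag{17}
$$

*Step 3: laws in $\mathcal P_\rho$.* By (16) and Step 2,
$$
\mathbb E\,g(Y_j(\tau))\le(m+1)^2V(r)^2+e^{-m\rho/8},\qquad \mathbb E\,\bar r(Y_j(\tau))\le B(r).
$$
Also $\bar r^2\le g$. Step 1 and the inequalities of Markov and Chebyshev give $\mathbb P(\mathcal E)\to1$ uniformly.

*Step 4: laws that pass the screening.* Suppose $\liminf\mathbb P(\mathcal E)>0$, and put $G=\sum_j\mathbb E\,g(Y_j(\tau))$. The first screening sum has variance at most $G\max g$. If $G\ge2k/m^6$, Chebyshev's inequality gives
$$
\mathbb P(\mathcal E)\le\frac{4\max g}G\le\frac{2m^6\max g}k ,
$$
and the right side tends to zero. Thus eventually $G\le2k/m^6$.

The second screening sum then has variance at most $2k/m^6$. It is below $\sqrt k/m^3$ with probability bounded away from zero, so its mean is $O(\sqrt k/m^3)$. By (17),
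$$
\sum_j|\mathbb E\tilde\theta_j-\theta_j|_{TV}=O(\sqrt k/m).
$$

Since $p_x=0$ for $x<Y_j(\tau)$ and $\hat\theta_j(\tau)\le m$, we also have
$$
\sum_j\mathbb E|\tilde\theta_j-\hat\theta_j|_{TV}^2\le m^2G=O(k/m^4).
$$
Finally, an irregular cell has $\mathbb E\,g(Y_j(\tau))\ge1/2$ by Markov's inequality. There are therefore at most $2G$ irregular cells, and the sum of $\mathbb E|\hat\theta_j|_{TV}^2$ over them is $O(k/m^4)$.

The difference in the lemma consists of the biases, the centred corrections and the centred classical estimators of the irregular cells. By Lemma 1 its mean norm is $O(1/(m\sqrt k))=o(n^{-1/2})$. ∎

### A.4 Proofs of Section 5

**Proof of Theorem 3.** We argue along subsequences. If $\mathbb P(\mathcal E)\to0$, part 1 is immediate. Assume therefore that $\liminf\mathbb P(\mathcal E)>0$, which by Lemma 4 includes the setting of part 2.

Let $\Xi_i$ be the left side of (5). Apply Lemma 4, and then (8) with $\rho/4$. The centred remainders in (8) are independent across cells, so their total contribution has second moment $O(1/m)$. This gives
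$$
\Xi_i=\frac{\sqrt n}{Jm}\sum_{j\in A_i\ \mathrm{regular}}\int\frac{\psi_j}{y_j}\,dM_j+o_P(1).
$$
In $\mathcal P_\rho$ every cell is regular, which proves (5).

For any cell, $\int\|\hat\psi_j\|^2\,dN_j/Y_j^2\le4\sum_{x\geq 1}x^{-2}$. The $O(k/m^6)$ irregular cells are thus negligible in the bootstrap. By the second part of (8),
$$
\Psi_i^*=\frac{\sqrt n}{Jm}\sum_{j\in A_i\ \mathrm{regular}}\sum_\ell W_{j\ell}\int\frac{\psi_j}{y_j}\,dN_{j\ell}+o_{L^2}(1).
$$
The two leading terms have the same covariance operator,
$$
\frac n{J^2m}\sum_{j\in A_i\ \mathrm{regular}}\int\psi_j\otimes\psi_j\,\frac{d\Lambda_j}{y_j}.
$$
Apart from the multipliers, each subject contributes a term of norm $O(n^{-1/2})$.

Let $\Pi_N$ be the projection onto the first $N$ vectors of an orthonormal basis of $\mathcal H$. The set $\varphi([0,\tau])$ is compact, so
$$
\sup_{j,t}\|(1-\Pi_N)\psi_j(t)\|\le2\sup_t\|(1-\Pi_N)\varphi(t)\|\longrightarrow0 .
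$$
The components of both leading terms outside the range of $\Pi_N$ are therefore uniformly small in $L^2$.

Pass to a subsequence along which the covariance operators converge entrywise. Lindeberg's theorem and the tail bound show that $\boldsymbol\Xi$ converges in law in $\mathcal H^I$ to a centred Gaussian vector $\mathbb G$ with independent coordinates. Given the data, the leading bootstrap term is Gaussian. By Chebyshev's inequality, its covariance entries converge in probability to the same limits. The conditional law of $\boldsymbol\Psi^*$ thus converges weakly, in probability, to the law of $\mathbb G$.

The variance condition gives $\mathbb E\|\mathbb G_i\|^2>0$ for every $i$. Each $\|\mathbf C_l\mathbb G\|^2$ is then a nontrivial weighted sum of independent $\chi_1^2$ variables. Its distribution function is continuous and strictly increasing on $(0,\infty)$. Let $q_l^\infty(\beta)$ be its $(1-\beta)$-quantile, and put
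$$
f(\beta)=\mathbb P\big(\|\mathbf C_l\mathbb G\|^2>q_l^\infty(\beta)\text{ for some }l\big).
$$
This function is continuous and nondecreasing, with $\beta\le f(\beta)\le b\beta$. For each fixed $\beta\in(0,1)$, the bootstrap quantiles and the bootstrap version of $f(\beta)$ converge in probability to these limits.

Given a small $\epsilon>0$, choose $\beta_\pm$ with $f(\beta_\pm)=\alpha\pm\epsilon$. Then $\beta_-\le\hat\beta\le\beta_+$ with probability tending to one. Letting $\epsilon\to0$ gives
$$
\mathbb P\big(\|\mathbf C_l\boldsymbol\Xi\|^2>q_l(\hat\beta)\text{ for some }l\big)\longrightarrow\alpha .
$$
For a true local hypothesis, $\Upsilon_l=\|\mathbf C_l\boldsymbol\Xi\|^2$. This proves part 1. Together with $\mathbb P(\mathcal E)\to1$, it also proves the exact asymptotic level in part 2.

Finally, $\Upsilon_l^{1/2}\ge\sqrt n\,\|\mathbf C_l\bar{\boldsymbol\theta}\|_K-O_P(1)$, while $q_l(\hat\beta)=O_P(1)$. This proves the power statement. ∎
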